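\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\begin{center}
{\bf\LARGE The information geometry of mirror descent\\[4pt] beyond Bregman divergences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a geodesic descent step is exactly a mirror descent step. Raskutti and Mukherjee showed that mirror descent with a Bregman divergence is natural gradient descent in dual co-ordinates, that is, geodesic descent for one member of Amari's family of connections. We allow arbitrary proximity functions and settle the question for the whole family. For the two flat connections the equivalence holds for every potential. For any other connection, it holds for an analytic potential if and only if the potential is a sum of functions of one variable and log-determinant barriers of symmetric cones, with one further type of summand allowed at each of three exceptional connections. As consequences, (1) we classify the analytic Riemannian metrics for which gradient descent with the exact exponential map is a mirror descent; (2) on positive definite matrices this equivalence holds for every step-size; and (3) on the probability simplex it holds for exactly three of Amari's connections, and the Levi-Civita connection is not among them.
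\end{abstract}

\section{Introduction}

An online learning algorithm chooses parameters $\theta_t$ in an open convex set $\Theta\subset\R^p$ and, after each choice, observes a differentiable loss $f_t$. The simplest update is $\theta_{t+1}=\theta_t-\alpha_t\nabla f_t(\theta_t)$, with step-size $\alpha_t>0$. There are two classical ways to adapt it to a non-Euclidean parameter space. One follows a geodesic in the direction of steepest descent. The other minimizes the linearized loss plus a convex penalty. This paper asks when they give the same iterates.

\subsection{Riemannian manifolds and geodesic descent}

Throughout, a \emph{potential} is a smooth function $G:\Theta\to\R$ whose Hessian $g=\nabla^2G$ is positive definite. For $s\in\R$, the $s$-geodesics of $G$ are the solutions of
\begin{equation}\label{geo}
\gamma''+s\,g(\gamma)^{-1}\nabla^3G(\gamma)(\gamma',\gamma',\cdot)=0 .
\end{equation}
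They are the geodesics of Amari's connection with parameter $1-2s$ \cite{AN}. Let $\exp^s_\theta(v)=\gamma(1)$, where $\gamma(0)=\theta$ and $\gamma'(0)=v$. The \emph{geodesic descent} step is
\begin{equation}\label{GD}
\theta_{t+1}=\exp^s_{\theta_t}\bigl(-\alpha_t\,g(\theta_t)^{-1}\nabla f_t(\theta_t)\bigr).
\end{equation}
For $s=0$ this is natural gradient descent \cite{Amari} in $\theta$. For $s=1$, equation \eqref{geo} says that $\nabla G(\gamma)$ is affine in time, so \eqref{GD} is natural gradient descent in the dual co-ordinates $\nabla G(\theta)$. For $s=\frac12$ the connection is the Levi-Civita connection of $g$, and \eqref{GD} is Riemannian gradient descent with the exact exponential map \cite{Bonnabel}.

\subsection{Mirror descent with general proximity functions}

Given a proximity function $\Psi$ that is strictly convex in its first argument, the \emph{mirror descent} step \cite{NY,RM} is
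\begin{equation}\label{MD}
\theta_{t+1}=\argmin_{x\in\Theta}\Bigl\{x^T\nabla f_t(\theta_t)+\frac1{\alpha_t}\Psi(x,\theta_t)\Bigr\}.
\end{equation}
The usual choice is the Bregman divergence $B_G(x,\theta)=G(x)-G(\theta)-(x-\theta)^T\nabla G(\theta)$. The main theorem of Raskutti and Mukherjee \cite{RM} is that \eqref{MD} with $\Psi=B_G$ equals \eqref{GD} with $s=1$. They regard mirror descent as a first-order approximation to the case $s=\frac12$, and they ask about the geometry of other proximity functions.

The geodesic form of their theorem is stated in \cite{OK,EP}. Gunasekar, Woodworth and Srebro \cite{GWS} raise the possibility that mirror descent equals Riemannian gradient descent, and point out that the former depends on co-ordinates while the latter does not. Bhaya, Mirandola and Verdun \cite{BMV} compare the two as discretizations of one flow. Kainth, Wong and Rudzicz \cite{KWR} treat logarithmic divergences in continuous time. L\'eger and Aubin-Frankowski \cite{LA} obtain all of these algorithms from a single scheme, whose update is different from \eqref{MD}. None of these works determines when \eqref{GD} has the form \eqref{MD} for $s\notin\{0,1\}$.

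\subsection{Our contribution}

We solve this problem for every $s$ and every dimension, with no assumption on the form or smoothness of $\Psi$. The answer is the list in Table~\ref{list}. The theorem of \cite{RM} is the case $s=1$ of our result. The case $s=0$ and type (a) are elementary. To our knowledge, the equivalences for types (b)--(e) are new, as is the main part of the result, that the list is complete.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Type & Potential & Values of $s$\\\hline
(a) & any potential of one variable & all\\\hline
(b) & $-\kappa\log\det\theta$ on an irreducible symmetric cone, $\kappa>0$ & all\\\hline
(c) & $(1+\|x\|_2^2)/\sigma$, where $\theta=(\sigma,x)$ and $\sigma>0$ & $1/2$\\\hline
(d) & a polynomial of degree at most three & $-1/2$\\\hline
(e) & $\nabla^2G(\theta)^{-1}+b\,\theta\theta^T$ is affine in $\theta$, for some $b\ne0$ & $3/2$\\\hline
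\end{tabular}
\caption{Building blocks for which geodesic descent is mirror descent}\label{list}
\end{table}

Several tools come from earlier work. We use Hildebrand's characterization of log-determinant barriers \cite{Hil}. The $s$-geodesics of these barriers are known \cite{Ohara}. Decomposing the tangent space at a maximizer of a cubic form is a device of Ejiri \cite{Ejiri}, used extensively for parallel cubic forms in \cite{HLV}. The exponential families of type (e) were classified by Casalis \cite{Casalis}.

\section{Equivalence through gradient maps}

We first use convex duality to remove the unknown $\Psi$ from the problem. We then set up the algebraic notation in which the problem is solved.

\subsection{Proximity functions and convex duality}

Put $\E_\theta(\xi)=\exp^s_\theta(g(\theta)^{-1}\xi)$. We call $G$ \emph{$s$-admissible at $\theta$} if there is a strictly convex function $\Psi(\cdot,\theta)$ on $\Theta$ such that
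\[
\E_\theta(\xi)=\argmin_{x\in\Theta}\{\Psi(x,\theta)-\xi^Tx\}\qquad\text{for all $\xi$ near }0 .
\]
Thus the steps \eqref{GD} and \eqref{MD} from $\theta$ agree whenever $\xi=-\alpha_t\nabla f_t(\theta)$ is small. Some restriction on $\xi$ is needed, since geodesics may leave $\Theta$.

\begin{lemma}\label{dual}
$G$ is $s$-admissible at $\theta$ if and only if $\E_\theta$ is a gradient near $0$, that is, its Jacobian is symmetric near $0$.
\end{lemma}

\begin{proof}
If $\Psi$ exists, the convex conjugate of $\Psi(\cdot,\theta)$ is finite near $0$ and has $\E_\theta(\xi)$ as a subgradient at $\xi$. A continuous selection of subgradients is a gradient.

Conversely, let $\E_\theta=\nabla\Phi$ near $0$, with $\Phi(0)=0$. Then $\nabla^2\Phi(0)=g(\theta)^{-1}\succ0$. Multiply the second-order Taylor remainder of $\Phi$ by a cutoff supported in a small ball. This leaves $\Phi$ unchanged near $0$ and extends it to a strongly convex function on $\R^p$ with bounded Hessian. Take $\Psi(\cdot,\theta)$ to be its conjugate.
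\end{proof}

Admissibility is unaffected by affine changes of co-ordinates, by adding an affine function to $G$, and by multiplying $G$ by a positive constant. By Lemma~\ref{dual}, a sum of potentials in disjoint blocks of variables is admissible exactly when each summand is.

\subsection{Hessian metrics and commutative algebras}

At a point $\theta$, write $\ip uv=u^Tgv$ and $|v|^2=\ip vv$. Define a commutative product $uv$ and a trilinear map $F$ on $\R^p$ by
\[
\ip{uv}{w}=\nabla^3G(u,v,w),\qquad \ip{F(u,v,w)}{z}=\nabla^4G(u,v,w,z).
\]
The product need not be associative, and $v^3$ means $v\,v^2$. The operators $L_vw=vw$ and $F(u,v)=F(u,v,\cdot)$ are self-adjoint. Set
\[
c=s+\tfrac12,\qquad \{u,v,w\}=u(vw)+v(uw)+w(uv),\qquad N=F-c\{\cdot,\cdot,\cdot\}.
\]
When a vector $v$ is understood, we abbreviate
\[
L=L_v,\qquad S=L_{v^2},\qquad W=F(v,v),\qquad Y=W-cS=N(v,v)+2cL^2 .
\]
The symbol $\partial_w$ denotes differentiation in $\theta$ in the direction $w$. For constant vectors,
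\begin{equation}\label{rules}
\partial_wg=gL_w,\qquad \partial_w(uv)=F(u,v,w)-w(uv),\qquad \partial_v^2(g^{-1})=(2L^2-W)g^{-1}.
\end{equation}

\subsection{Main result}

We call $G$ \emph{$s$-standard} if, up to an affine change of co-ordinates and an added affine function, it is a sum of potentials in disjoint blocks of variables, each the restriction of one listed for $s$ in Table~\ref{list}.

\begin{theorem}\label{main}
Let $G$ be a potential on $\Theta$ and let $s\in\R$.
\begin{enumerate}
\item[(i)] If $s\in\{0,1\}$, or if $G$ is $s$-standard, then $G$ is $s$-admissible at every point.
\item[(ii)] If $s\notin\{0,1\}$ and $G$ is $s$-admissible at every point, then $G$ is $s$-standard near each point of a dense open subset of $\Theta$.
\item[(iii)] If $s\notin\{0,1\}$ and $G$ is real analytic, then $G$ is $s$-admissible on a nonempty open set if and only if it is $s$-standard on $\Theta$.
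\end{enumerate}
\end{theorem}

Part (i) is proved by solving the geodesic equation for each type.

\begin{proof}[Proof of (i)]
For $s=0$ take $\Psi=\frac12(x-\theta)^Tg(\theta)(x-\theta)$. For $s=1$ we have $\nabla G(\E_\theta(\xi))=\nabla G(\theta)+\xi$, so $\Psi=B_G$ works, as in \cite{RM}.

\emph{Type (a).} The quantity $G''(\gamma)^s\gamma'$ is constant along geodesics. Hence we may take $\Psi(x,\theta)=G''(\theta)^{1-s}\int_\theta^x(x-z)G''(z)^s\,dz$.

\emph{Type (b).} We use the following facts about the Euclidean Jordan algebra of the cone \cite{FK}. Linear automorphisms of the cone act transitively and multiply $\det$ by constants. Every element is a real combination of a Jordan frame. In the trace inner product, $\nabla\log\det x=x^{-1}$.

We may therefore assume that $\kappa=1$ and $\theta$ is the unit. Write $\xi=\sum\xi_ie_i$ in a Jordan frame. For $\gamma=\sum x_i(t)e_i$, equation \eqref{geo} becomes $x_i''=2s(x_i')^2/x_i$. Hence $\varphi'(x_i(t))=t\xi_i$, where
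\[
\varphi(1)=0,\qquad \varphi'(x)=\frac{x^{1-2s}-1}{1-2s}\qquad(\varphi'(x)=\log x\text{ if }s=\tfrac12).
\]
The function $\tr\varphi(x)$ is convex with gradient $\varphi'(x)$ \cite{Baes}, and is strictly convex because this gradient is injective. It serves as $\Psi(x,\theta)$.

\emph{Type (c).} After rescaling the variables, $G=1/(8\sigma)+\|x\|_2^2/(2\sigma)$. The maps $(\sigma,x)\mapsto(a\sigma,x)$ and $(\sigma,x)\mapsto(\sigma,x+\sigma x_0)$ change $G$ by a constant factor and by a linear function, respectively. So we may take $\theta=(1,0)$.

In the variables $r=\sigma^{-1/2}$ and $w=x/\sigma$, the metric is $dr^2+r^{-2}\|dw\|_2^2$. For $\xi=(\xi_0,\zeta)$ the geodesic satisfies
\[
r''=-\|\zeta\|_2^2\,r,\qquad w'=r^2\zeta,\qquad r(0)=1,\quad r'(0)=-2\xi_0,\quad w(0)=0 .
\]
Then $z=r'/r$ solves $z'=-\|\zeta\|_2^2-z^2$. Its differential in $\xi$ therefore obeys $(r^2dz)'=-2r^2\zeta^Td\zeta$. Integrating in time gives $-\frac12dz(1)=\sigma(1)\,d\xi_0+x(1)^Td\zeta$. So $\E_\theta$ is the gradient of $-z(1)/2$.

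\emph{Type (d).} Differentiating $g\gamma''=\frac12\nabla^3G(\gamma',\gamma',\cdot)$ gives $\gamma'''=0$. Thus $\E_\theta(\xi)=\theta+v+\frac14v^2$ with $v=g^{-1}\xi$. This is the gradient of $\theta^T\xi+\frac12|v|^2+\frac1{12}\ip{v^2}{v}$.

\emph{Type (e).} Move the base point to $0$ and arrange that $g(0)=I$. Adjoin a unit $\mathbf 1$ to $\R^p$, and use the product at $0$ to define
\[
u\bullet v=-uv+b\,u^Tv\,\mathbf 1,\qquad \tau_\theta(u+a\mathbf 1)=b\,\theta^Tu+a,\qquad \tau=\tau_0 .
\]
The form $\tau(x\bullet y)$ is nondegenerate, and multiplication by any element is self-adjoint for it. The hypothesis and \eqref{rules} give
\begin{align*}
b\,u^Tg(\theta)^{-1}v&=\tau_\theta(u\bullet v)-\tau_\theta(u)\tau_\theta(v),\\
b\,\nabla^4G(0)(u,v,w,z)&=\tau\bigl((u\bullet w)\bullet(v\bullet z)\bigr)+\tau\bigl((u\bullet z)\bullet(v\bullet w)\bigr).
\end{align*}
Symmetry of the second line in $v,w$ yields $(u\bullet w)\bullet v=(u\bullet v)\bullet w$. So $\bullet$ is associative. In terms of the momentum $\pi=g\theta'$, taken modulo $\mathbf 1$, equation \eqref{geo} with $s=\frac32$ reads
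\begin{equation}\label{mom}
\tau_\theta(u)'=\tau_\theta(\pi\bullet u)-\tau_\theta(\pi)\tau_\theta(u)\quad\text{for all }u,\qquad \pi'=\tfrac12\pi\bullet\pi-\tau_\theta(\pi)\pi .
\end{equation}
For small $\xi$ and real $z>1$, put $R=(z\mathbf 1-\xi)^{-1}$ and $m_k=\tau(R^k)$, with powers taken for $\bullet$. Define a curve by
\[
t=2m_1,\qquad \tau_\theta(u)=\tau(R^2\bullet u)/m_2,\qquad \pi=R/m_2 .
\]
Then $dR/dt=R^2/(2m_2)$ and $dm_2/dt=m_3/m_2$, which give \eqref{mom}. As $z\to\infty$ we have $t\to0$, $\theta\to0$ and $\pi\to\xi$ modulo $\mathbf 1$. So this is the required geodesic. It reaches time $1$ at the root $z(\xi)$ of $m_1=\frac12$ near $2$. Implicit differentiation gives $dz=\tau_\theta(d\xi)=b\,\theta^Td\xi$. Hence $\E_0$ is the gradient of $z(\xi)/b$.
\end{proof}

\subsection{Proof of the converse}

In this subsection $s\notin\{0,1\}$ and $G$ is $s$-admissible at every point. We derive three commutation identities, use the first to split $G$ into summands with simple algebras, and then identify each summand by studying an idempotent.

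Let $\gamma_k(\theta,v)$ be the $k$th time derivative at $0$ of the geodesic with initial data $(\theta,v)$. Let $U_k$ and $V_k$ be its Jacobians in $v$ and in $\theta$, respectively.

\begin{lemma}\label{comm}
For all $\theta$ and $v$,
\begin{align}
[L,Y]=[L,N(v,v)]&=0,\tag{A}\\
2[L,L_{Yv}]&=3[Y,S]&&\text{if }s\ne\tfrac12,\tag{B}\\
[U_i,V_j]+[U_j,V_i]&=0&&\text{for all $i,j$, if }s=\tfrac12.\tag{C}
\end{align}
\end{lemma}

\begin{proof}
Fix a geodesic, let $v=\gamma'$, and put $\epsilon=s-\frac12$. Then $v'=-sv^2$ and $L'=Y+\frac12S-L^2$. The linearization of \eqref{geo} is
\begin{equation}\label{jac}
J''+s\bigl(2LJ'+(Y+\epsilon S)J\bigr)=0 .
\end{equation}
Let $J(t,r)$ be the matrix solution with $J=0$ and $J'=I$ at $t=r$, and set $M(t,r)=J(t,r)g(\gamma(r))^{-1}$. This is $t-r$ times a Jacobian of $\E_{\gamma(r)}$, so it is symmetric for $t$ near $r$. Since $\partial_r=(\partial_t+\partial_r)-\partial_t$, all partial derivatives of $M$ are symmetric on the diagonal.

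As a function of $r$, $J$ satisfies the adjoint equation $J_{rr}-2s(JL)_r+sJ(Y+\epsilon S)=0$. Using $g'=gL$ and $g''=g(W-sS)$, we obtain
\begin{equation}\label{adj}
M_{rr}+(1-s)\bigl(2M_rL^T+M(Y-\epsilon S)^T\bigr)=0,
\end{equation}
with coefficients evaluated at time $r$.

Choose co-ordinates with $g(\gamma(0))=I$. Then $U_k=\partial_t^kM(0,0)$ and $Z_k=\partial_t^k\partial_rM(0,0)$ are symmetric. The antisymmetric part of \eqref{adj} gives
\begin{equation}\label{ZU}
2[Z_k,L]+[U_k,Y-\epsilon S]=0 .
\end{equation}
Both $M(\cdot,0)$ and $M_r(\cdot,0)$ solve \eqref{jac}, with initial data $(0,I)$ and $(-I,2\epsilon L)$. For a self-adjoint field $P$ write $P^\circ=P'+LP$, which is again self-adjoint. From \eqref{jac} and its derivative,
\begin{align*}
U_2&=-2sL,& Z_2&=2\epsilon U_2L+s(Y+\epsilon S),\\
U_3&=-s(3Y+cS-4cL^2),& Z_3&=2\epsilon U_3L+s(Y+\epsilon S)^\circ-2scL(Y+\epsilon S).
\end{align*}
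For $k=2$, \eqref{ZU} is $-4s[L,Y]=0$, which is (A). For $k=3$, using (A), it becomes
\[
2[L,Y^\circ]+2\epsilon[L,S^\circ]=(1+4\epsilon)[Y,S].
\]
The time derivative of (A) is $2[L,Y^\circ]=[Y,S]$. So $[L,S^\circ]=2[Y,S]$ when $\epsilon\neq0$. Now $S^\circ=F(v,v^2)-cL_{v^3}+L_{Yv}$. Differentiating (A) in $v$ in the direction $v^2$ gives $2[L,F(v,v^2)-cL_{v^3}]=[Y,S]$. This proves (B).

Finally let $s=\frac12$. The transpose of \eqref{adj} is then \eqref{jac}, so $M(t,r)^T=-M(r,t)$ by uniqueness. The solutions $U=M(\cdot,0)$ and $V=-M_r(\cdot,0)$ have initial data $(0,I)$ and $(I,0)$, so their derivatives at $0$ are $U_k$ and $V_k$. Comparing initial data at $t=0$ gives $M(t,r)=U(t)V(r)^T-V(t)U(r)^T$. Symmetry of $\partial_t^i\partial_r^jM(0,0)$ is (C).
\end{proof}

An algebra is \emph{simple} if its product is nonzero and it has no nonzero proper ideal.

\begin{lemma}\label{split}
Near each point of a dense open set, $G$ is, in suitable linear co-ordinates, a sum over disjoint blocks of a quadratic function and of potentials whose algebras are simple at every point.
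\end{lemma}

\begin{proof}
The orthogonal complement of an ideal is an ideal. So at each point $\R^p$ is the orthogonal sum of the annihilator $\{v:L_v=0\}$ and of simple ideals. Let $\mathcal I$ be one of the latter, with orthogonal projection $P$.

First, a homogeneous polynomial $T$ of positive degree on $\mathcal I$ vanishes if the product $x\,\nabla T(x)$ is identically zero. Otherwise, take a maximizer $x$ of $|T|$ on the unit sphere and scale $T$ so that $\nabla T(x)=x$. Then $x^2=0$. Let $H=\nabla^2T(x)$. Differentiate the identity twice in a direction $w$ and pair with $x$; this gives $\ip{xw}{Hw}=0$. Differentiate it once and pair with $w$; this gives $\ip{xw}{w}+\ip{xw}{Hw}=0$. Thus $L_x=0$, a contradiction.

Next let $v=x+z$ with $x\in\mathcal I$ and $z\perp\mathcal I$. Decompose $PN(v,v)(I-P)=B_0+B_1+B_2$ by degree in $z$. By (A), $L_xB_0=0$ and $L_xB_k=B_{k-1}L_z$ for $k=1,2$. Hence $L_x^3B_k=0$, and $L_xB_k=0$ by self-adjointness. For fixed $z,z'\perp\mathcal I$, the map $x\mapsto B_kz'$ is the gradient of a homogeneous polynomial, so it vanishes. Therefore $P$ commutes with every $N(u,v)$, and hence with every $F(u,v)$.

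The projections onto the simple ideals span the space of self-adjoint operators that vanish on the annihilator and commute with all $L_v$, because eigenspaces of such operators are ideals. On a dense open set this space and the annihilator have locally constant dimension, and so vary smoothly. There each $P$ is smooth, being a spectral projection of a section with distinct nonzero values on the simple ideals.

Differentiate $P(uv)=(Pu)v$. By \eqref{rules}, the terms in which the product is differentiated cancel, so $P'=\partial_wP$ satisfies $P'(uv)=(P'u)v$. Since $P^2=P$, the operator $P'$ maps $\mathcal I$ into $\mathcal I^\perp$ and $\mathcal I^\perp$ into $\mathcal I$. Taking $u,v\in\mathcal I$ gives $P'=0$ on $\mathcal I\mathcal I=\mathcal I$. Taking $u\perp\mathcal I$ and $v\in\mathcal I$ shows that $P'u$ annihilates $\mathcal I$, so $P'u=0$.

The decomposition is thus locally constant. Its orthogonality means that the mixed second derivatives of $G$ vanish. On the annihilator, $\nabla^3G=0$.
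\end{proof}

Call $e\neq0$ a \emph{regular idempotent} if $e^2=e$ and all eigenvalues of $L_e$ on $e^\perp$ are less than $1$. By (A), $N(e,e)e=ne$ for some number $n$.

\begin{lemma}\label{idem}
Let $e$ be a regular idempotent at $\theta$. Let $w\perp e$ be an eigenvector of $L_e$ with eigenvalue $\lambda$, and put $\nu=n/(2-\lambda)$. Then $N(e,e)w=\nu\lambda w$. If $\lambda\ne0$, at least one of the following holds:
\[
\lambda=\tfrac12,\ \nu=-2s;\qquad c=0,\ \nu=0;\qquad c=1,\ \nu=-1;\qquad c=2,\ \nu=-2(1+\lambda).
\]
Moreover, a multiple of $e$ is a regular idempotent at all nearby points of the line $\theta+\R e$. With a dot denoting differentiation along this idempotent,
\begin{equation}\label{lamdot}
\dot\lambda=\lambda(\lambda-1)(\nu+2s).
\end{equation}
\end{lemma}

\begin{proof}
If $Pe=P_ee$ and $Qe=Q_ee$ for scalars $P_e,Q_e$, then every first-order variation of the operators $P,Q$ satisfies
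\begin{equation}\label{var}
(\delta[P,Q])e=(P-P_e)(\delta Q)e-(Q-Q_e)(\delta P)e .
\end{equation}

\emph{Step 1: eigenvalues.} By (A), $N(e,e)$ preserves the eigenspaces of $L_e$. Varying $v=e$ in the direction $w$ in (A) gives $2(\lambda-1)N(e,e)w=\lambda(N(e,e)-n)w$. This is the first claim. Put
\[
\ell=n+3c,\qquad h=\nu+c(1+2\lambda),\qquad \chi=2(h-c\lambda)=2\bigl(\nu+c(1+\lambda)\bigr).
\]
At $v=e$ we then have $We=\ell e$, $Ww=\lambda hw$ and $(Y-Y_e)w=\chi(\lambda-1)w$.

\emph{Step 2: motion along the line.} Keep the vector $v=e$ constant along $\theta+\sigma e$, and let $z(\sigma)$ be the class of $e^2$ modulo $\R e$. By \eqref{rules}, $\partial_\sigma(e^2)=Ye+(c-1)L^2e$. For small $\sigma$, $L$ has a simple eigenvalue near $1$, with an eigenvector within $O(\|z\|)$ of $e$. By (A) this is also an eigenvector of $Y$. So $\|z'\|=O(\|z\|)$, and $z=0$ by Gronwall's inequality.

Thus $e^2=a(\sigma)e$, and $e/a$ is a regular idempotent, with $\dot a=(\ell-1)a$. The hyperplane $e^\perp$ is constant, since $\partial_\sigma(ge)=a\,ge$. By \eqref{rules} and Step 1, the restriction $\Lambda$ of $L_{e/a}$ to it satisfies
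\[
\dot\Lambda=n\Lambda(2-\Lambda)^{-1}+c(\Lambda+2\Lambda^2)-\Lambda^2-(\ell-1)\Lambda .
\]
By uniqueness, the solution is scalar on each initial eigenspace. Its eigenvalues obey $\dot\lambda=\lambda(h-\lambda-\ell+1)$, which is \eqref{lamdot}. From now on $\lambda\ne0$, and the computations apply at every nearby point of the line.

\emph{Step 3: the derivative of $\nu$.} Normalize $a=1$ at the point considered. Symmetry of $\nabla^5G$ gives
\[
\partial_wF(e,e,e)=\partial_eF(e,e,w)+(\lambda^2h-\lambda\ell)w,
\]
and $F(e,e,w)=a^2\lambda hw$ along the line. Also $\partial_w(e^2)=\lambda(h-1)w$ and $\partial_w(e^3)=\lambda(1+\lambda)(h-1)w$. Therefore
\[
(\partial_wL)e=\lambda(h-1)w,\qquad(\partial_wY)e=\lambda\bigl[\dot h+(h-1)(\ell+h-c-c\lambda)\bigr]w .
\]
By (A) and \eqref{var}, the second vector is $\chi$ times the first. Hence $\dot h=(h-1)(\lambda-1)(\nu+c)$. Together with \eqref{lamdot}, this gives
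\begin{equation}\label{nudot}
\dot\nu=(\lambda-1)\bigl[(\nu+c)(\nu+c-1)+2c(1-c)\lambda\bigr].
\end{equation}

If $\lambda\equiv\frac12$ near $\sigma=0$, then $\nu=-2s$ by \eqref{lamdot}. Otherwise, by continuity, it suffices to prove one of the other three alternatives on each interval where $\lambda\ne\frac12$. We work on such an interval.

\emph{Step 4: the case $c\ne1$.} For $v=e+tw$, Step 1 gives, up to $O(t^2)$,
\[
v^2=v+t(2\lambda-1)w,\qquad Yv=Y_ev+t\chi(2\lambda-1)w .
\]
The first-order part of (B) is therefore $2\chi[L_e,L_w]=3[Y,L_w]$. Applying it to $e$ gives $\chi\lambda(\lambda-1)=0$, so $\nu=-c(1+\lambda)$. Then \eqref{lamdot} and \eqref{nudot} give
\[
0=\dot\nu+c\dot\lambda=c(2-c)\lambda(\lambda-1).
\]
Thus $c=0$ or $c=2$, with the stated value of $\nu$.

\emph{Step 5: the case $c=1$.} Here $\gamma_2=-\frac12v^2$ and $\gamma_3=-\frac12(N(v,v,v)+v^3)$. On the surface $(\theta+\sigma e,\,v=\tau e)$ with $\tau>0$, both are multiples of $e$. So $e$ is an eigenvector of $U_i$ and $V_i$ for $i=2,3$. Also $U_iw=m_iw$. Let $p_i$ be $m_i$ minus the eigenvalue of $U_i$ on $e$. Step 1 gives
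\begin{align*}
m_2&=-\lambda a\tau,& m_3&=-\tfrac12\lambda(3\nu+1+2\lambda)(a\tau)^2,\\
p_2&=(1-\lambda)a\tau,& p_3&=\tfrac12(1-\lambda)(6\nu+2\lambda+3)(a\tau)^2 .
\end{align*}
Let $q_i$ be $\ip{V_iw}{w}/|w|^2$ minus the eigenvalue of $V_i$ on $e$, and put $\omega_i=p_i\,d\tau+q_i\,d\sigma$.

Vary $v$ in the direction $w$. Equality of mixed partial derivatives gives $(\delta U_i)e=(\partial_\tau m_i)w$ and $(\delta V_i)e=(\partial_\sigma m_i)w$. So (C) and \eqref{var}, paired with $w$, yield
\[
\omega_i\wedge dm_j+\omega_j\wedge dm_i=0,\qquad i,j\in\{2,3\}.
\]
If $dm_2\wedge dm_3\ne0$, these equations force $\omega_2=k\,dm_2$ and $\omega_3=k\,dm_3$ with a common $k$. Then $p_2\partial_\tau m_3=p_3\partial_\tau m_2$, which reduces to $\lambda=\frac12$. Hence $dm_2\wedge dm_3=0$.

Since $m_3/m_2^2$ depends only on $\sigma$ and $\partial_\tau m_2\ne0$, this ratio is constant. So is $(3\nu+1)/\lambda$, whose derivative is $(1-\lambda)(\nu+1)/\lambda$ by \eqref{lamdot} and \eqref{nudot}. Thus $\nu=-1$.
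\end{proof}

\begin{lemma}\label{point}
Suppose that $p\ge2$ and the algebra is simple everywhere. At each point of a dense set, one of the following holds.
\begin{enumerate}
\item[(P1)] $c=0$ and $F=0$.
\item[(P2)] $F=\frac12\{\cdot,\cdot,\cdot\}$ and the algebra has a unit.
\item[(P3)] $c=2$ and $F(v,v,v)=2v^3+\beta|v|^2v$ for some $\beta\ne0$.
\item[(P4)] $c=1$ and $F(v,v,v)=\frac53v^3+\beta|v|^2v$ for some $\beta\ne0$, and the polynomial $|v|^2$ does not divide $\ip{v^2}v$.
\item[(P5)] $c=1$ and some nonzero idempotent $e$ has $L_e=\lambda I$ on $e^\perp$, with $0\ne\lambda<\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of an idempotent.} Maximize $\ip{v^2}v$ on the unit sphere. The first- and second-order conditions show that a multiple $e$ of the maximizer is an idempotent, with all eigenvalues on $e^\perp$ at most $\frac12$. On the eigenspace for $\frac12$ the second variation vanishes. So the third does too, that is, $\ip{x^2}x=0$ there. Some eigenvalue on $e^\perp$ is nonzero, because $\R e$ is not an ideal.

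If $n=0$, Lemma~\ref{idem} shows that either $c=0$, or $c=2$ and all nonzero eigenvalues on $e^\perp$ equal $-1$. In this case move slightly along the line. By \eqref{lamdot}, neither $-1$ nor $\frac12$ is an eigenvalue at the new point. Lemma~\ref{idem} gives $n=0$ there if $c=0$, and $n\ne0$ if $c=2$.

If $n\ne0$, Lemma~\ref{idem} allows only one nonzero eigenvalue $\lambda\le\frac12$. Indeed $n=\lambda-2$ for $c=1$, and $n=-2(1+\lambda)(2-\lambda)$ for $c=2$, while $\lambda=\frac12$ for other $c$.

\emph{Step 2: two relations.} Let $w_1,w_2,w_3\perp e$ be eigenvectors, with eigenvalues $\lambda_i$ for $L_e$ and $n_i$ for $N(e,e)$. Put $K=\ip{w_1w_2}{w_3}$ and $T=\ip{N(w_1,w_2,w_3)}e$. Polarize (A) at $(e,w_1,w_2)$ and apply it to $e$; polarize it at $(e,e,w_1)$ and apply it to $w_2$. Pairing both with $w_3$ gives, for any regular idempotent,
\begin{equation}\label{fusion}
(1+\lambda_1+\lambda_2-\lambda_3)T=(n_1+n_2)K,\qquad 2(\lambda_2-\lambda_3)T=(n_2-n_3)K .
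\end{equation}

\emph{Step 3: the case $n=0$.} Now $c=0$ and $-1$ is not an eigenvalue, so \eqref{fusion} gives $T=0$. Thus $e$ lies in $\mathcal N=\{u:N(u,\cdot,\cdot)=0\}$. For $u\in\mathcal N$, (A) gives $N(v,v)(vu)=0$, and its polarization gives $[L_u,N(v,v)]=0$. So $L_u$ kills the vectors $N(v,v,v)$, which span $\mathcal N^\perp$. Its range therefore lies in $\mathcal N$. Hence $\mathcal N$ is a nonzero ideal, and (P1) holds.

From now on $n\ne0$. Scale $G$ so that $|e|=1$, and let $\X$ and $\Z$ be the eigenspaces for $\lambda$ and $0$. For a triple meeting both spaces, \eqref{fusion} gives $T=\nu K/2$ and then $(1-\lambda_1-\lambda_2-\lambda_3)K=0$. So $K$ vanishes on $\X\times\Z\times\Z$, and also on $\X\times\X\times\Z$ unless $\lambda=\frac12$. On $\Z^3$ we get $T=0$, and on $\X^3$ we get $(1+\lambda)T=2\nu\lambda K$. If $\lambda\ne\frac12$, then $\Z$ is an ideal, so $\Z=0$.

\emph{Step 4: the case $\Z\ne0$.} Here $\lambda=\frac12$ and $\nu=-2s$. For $x\in\X$ and $z\in\Z$ we have
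\[
xz\in\X,\qquad z^2\in\Z,\qquad x^2=\tfrac12|x|^2e+q,\quad q=q(x)\in\Z .
\]
Put $D=\frac2\nu N-\{\cdot,\cdot,\cdot\}$. Lemma~\ref{idem} and the values of $T$ show that $D(e,\cdot,\cdot)=0$. Identity (A) reads
\begin{equation}\label{AD}
[L_v,\,D(v,v)+L_{v^2}]=0 .
\end{equation}
Take $v=x+z$, apply this to $e$, and separate degrees. The result is
\[
D(x,x,x)=\tfrac14|x|^2x-qx,\qquad D(x,x,z)=0,\qquad D(x,z,z)=2z(zx)-z^2x .
\]
Polarizing \eqref{AD} at $(e,x,z)$ and applying it to $z$ gives instead $D(x,z,z)=z^2x-2z(zx)$. So both expressions vanish. Hence $\rho(z)=2L_z|_\X$ satisfies $\rho(z^2)=\rho(z)^2$. Its kernel is a proper ideal of the whole algebra, so $\rho$ is injective.

Polarize \eqref{AD} at $(x,z,z)$ and apply it to $z$:
\[
x\,D(z,z,z)+xz^3-z^2(xz)+2z(z(zx))-2z^2(xz)=0 .
\]
The last four terms sum to $(\frac12-\frac14+\frac14-\frac12)\rho(z)^3x=0$. Since $D(z,z,z)\in\Z$, injectivity gives $D(z,z,z)=0$.

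Next take $v=x$ in \eqref{AD}, apply it to $z$ and pair with $x$. This gives $q^2=\frac12|x|^2q$. For unit $x$, $\rho(2q)$ is therefore a projection. It is continuous and even in $x$, so its rank $k$ is constant. Also $k\ne0$, because $\ip{\rho(z)x}x=2\ip qz$ and $\rho$ is injective.

Define $z_1\in\Z$ by $\ip{z_1}z=k^{-1}\tr\rho(z)$. Then $\ip{\rho(z_1)x}x=|x|^2$, so $\rho(z_1)=I$ and $z_1$ is a unit for $\Z$. Consequently
\[
|q|^2=\ip{q^2}{z_1}=\tfrac12|x|^2\ip q{z_1}=\tfrac14|x|^4,
\]
which says that $\ip{D(x,x,x)}x=0$. Thus $D=0$ and $F=(c-s)\{\cdot,\cdot,\cdot\}$. The element $e+z_1$ is a unit, and (P2) holds.

\emph{Step 5: the case $\Z=0$.} Applying (A) at $v=x\in\X$ to $e$ gives
\begin{equation}\label{Nxxx}
\lambda N(x,x,x)=x\,N(x,x,e).
\end{equation}
If $c=1$ and $\lambda\ne\frac12$, then (P5) holds. In all other cases $\lambda\ne-1$, and we claim that
\begin{equation}\label{Nform}
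N(v,v,v)=\eta_0v^3+\beta|v|^2v,\qquad \eta_0=\frac{2\nu}{1+\lambda},\qquad \beta=\frac{\nu\lambda(1-\lambda)}{1+\lambda}\ne0 .
\end{equation}
The associated symmetric $4$-forms agree when one argument is $e$, since $\eta_0+\beta=n$, $\eta_0(\lambda+2\lambda^2)+\beta=3\nu\lambda$ and $T=\eta_0\lambda K$. In particular $N(x,x,e)=\eta_0\lambda x^2+\beta|x|^2e$. Now \eqref{Nxxx} gives \eqref{Nform} on $\X$, which proves the claim.

For $c=2$ we have $\eta_0=-4$, which gives (P3). Otherwise $\lambda=\frac12$, $\nu=1-2c$, and $\ip{v^2}v=t^3+\frac32t|x|^2$ for $v=te+x$. For $c=1$ this gives (P4).

Finally let $c\notin\{1,2\}$. Take a unit vector $x\in\X$ and $v=e+x$. The span of $e$ and $x$ is a subalgebra, and on it
\[
L=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad N(v,v)=2\nu L,\qquad Y=(2-c)L-\tfrac c2I .
\]
There (B) reduces to $(2-c)[L,S]=0$. But $v^2=v+\frac12e$, so $[L,S]=\frac12[L_x,L_e]\ne0$. This case does not occur.
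\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By Lemma~\ref{split}, it suffices to show the following. If $p\ge2$ and the algebra is simple throughout an open set, then $G$ is $s$-standard on some nonempty open subset. A finite union of nowhere dense sets is nowhere dense. So we may shrink to an open set in which a single one of (P1)--(P5) holds densely. In the first four cases the formula for $F$ then holds on the whole set by continuity, with $\beta$ a smooth function.

\emph{Cases (P1) and (P2).} The first gives type (d). For the second we use \cite[Theorem 4.1, Lemmas 5.2 and 5.6]{Hil}: if a potential satisfies $F=\frac12\{\cdot,\cdot,\cdot\}$ and its algebra has a unit at a point, then near that point it is, up to translation and an affine function, a sum of positive multiples of $-\log\det$ on irreducible symmetric cones.

\emph{Cases (P3) and (P4).} Write $F(v,v,v)=\eta v^3+\beta|v|^2v$ with $\eta$ constant. Put $\Omega=[S,L]v$ and $\Pi=|v|^2v^2-\ip{v^2}vv$. By \eqref{rules} and (A),
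\[
\partial_w|v^2|^2-\partial_v\ip{wv}{v^2}=\ip{[W-S,L]v}w=(c-1)\ip\Omega w .
\]
So the identity $\partial_w\nabla^4G(v,v,v,v)=\partial_v\nabla^4G(w,v,v,v)$ becomes
\begin{equation}\label{ricci}
\eta(c-1)\Omega+\beta\Pi+|v|^2\bigl(|v|^2g^{-1}\nabla\beta-(\partial_v\beta)v\bigr)=0 .
\end{equation}
When $c=1$ and $\beta\ne0$, this makes $|v|^2$ divide $\ip{v^2}v$. So (P4) is excluded.

In case (P3), applying (A) to $v$ gives $2\Omega+\beta\Pi=0$. By \eqref{ricci}, $\beta$ is then locally a constant $2b\ne0$. Put $\Sigma=g^{-1}+b\theta\theta^T$ and
\[
Q=\partial_v^2\Sigma=(2L^2-W)g^{-1}+2bvv^T .
\]
We must show that $Q=0$. The formula for $F$ and the identity $[W,L]v=2\Omega$ give, for all $\theta$ and $v$,
\begin{equation}\label{Qkill}
Qgv=0,\qquad Qgv^2=-(2\Omega+\beta\Pi)=0 .
\end{equation}
Work at a point where $g=I$, and put $Q_w=\partial_wQ$. Differentiating \eqref{Qkill} in $\theta$ gives
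\begin{equation}\label{Qder}
Q_wv=-QLw,\qquad Q_wv^2=-QWw .
\end{equation}
In particular $Q_vv=0$. The derivative of $Q_v=\partial_v^3\Sigma$ in $v$ in the direction $w$ is $3Q_w$. So $3Q_wv+Q_vw=0$, that is, $Q_v=3QL$. Since $Q_v$ is symmetric, $Q$ commutes with $L$, and hence $Q_vv^2=0$.

Differentiating this last identity in $v$ gives $Q_wv^2=-2QL^2w$. Comparison with \eqref{Qder} shows that $Q(W-2L^2)=0$. As $Qv=0$, this is $Q^2=0$. So $Q=0$, and $G$ is of type (e).

\emph{Case (P5).} Since $2L_e-I$ is invertible, $e$ extends to a smooth field of regular idempotents whose eigenvalues on $e^\perp$ avoid $0$ and $\frac12$. By Lemma~\ref{idem} these eigenvalues all equal $n+2$; call this number $\lambda$. Thus $\nu=-1$, $h=2\lambda$ and $\ell=1+\lambda$. Differentiating $e^2=e$ gives
\[
(I-2L_e)\partial_we=F(e,e)w-L_ew .
\]
Taking $w=e$ and $w\perp e$ shows that $\partial_we=-\lambda w$ for all $w$. Since $p\ge2$, equality of mixed partial derivatives makes $\lambda$ constant. After a translation, $e=-\lambda\theta$.

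Next, $\partial_w(ge)=g(L_e-\lambda)w$ is a multiple of $ge$. So $\X=e^\perp$ is a fixed hyperplane. On $\X\times\X$ we have $\partial_eg=\lambda g$. The restrictions of $g$ and $\nabla^3G$ to $\X$ are therefore homogeneous in $\theta$, of degrees $-1$ and $-2$.

For $x\in\X$ and $K=\ip{x^2}x$, it follows that $\nabla^4G(e,x,x,x)=2\lambda K$, so $T=-\lambda K$. But \eqref{fusion} says that $(1+\lambda)T=-2\lambda K$. Hence $K=0$ at every nearby point, and so $\nabla^4G$ also vanishes on $\X$. On the other hand, \eqref{Nxxx} with $K=T=0$ gives
\[
\nabla^4G(x,x,x,x)=(3\lambda^2-\lambda)|x|^4/|e|^2 .
\]
Thus $\lambda=\frac13$.

Choose linear co-ordinates $(\sigma,x)$ with $\X=\{\sigma=0\}$ and $\sigma>0$ near our point. The form $g|_\X$ and the covector $g\theta$ are constant along $\X$. They are homogeneous of degrees $-1$ and $-(1-\lambda)/\lambda=-2$, respectively. After a linear change of $x$, we have $g|_\X=I/\sigma$ and $g\theta=k\sigma^{-2}d\sigma$ with $k>0$. These data determine $g$, and the Hessian of $(k+\|x\|_2^2)/(2\sigma)$ has the same data. Rescaling the variables gives type (c).
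\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
One direction is (i). For the other, (ii) shows that $G$ is standard on some open set. In the corresponding co-ordinates, the mixed second derivatives between blocks vanish on all of $\Theta$ by analyticity. Since $\Theta$ is convex, $G$ is a sum of analytic potentials on the projections of $\Theta$. The identities defining each type persist by analytic continuation. For types (b) and (c) the projection stays inside the cone or half-space, because the potential blows up at its boundary.
\end{proof}

\section{Consequences}

We apply Theorem~\ref{main} first to statistical models and then to arbitrary Riemannian metrics.

\subsection{Geodesic descent in exponential families}

For an exponential family in mean co-ordinates, $G$ is the conjugate of the log-partition function. It is analytic, $g$ is the Fisher information, and $g^{-1}$ is the variance function. Type (b) includes the Wishart families. Type (c) corresponds to the family generated by $(T,\sqrt T\,Z)$, where $T$ is inverse Gaussian and $Z$ is an independent standard normal vector. Type (e) includes the multinomial and negative multinomial families \cite{Casalis}. On the simplex, the theorem supplies one equivalence in addition to those for $s=0$ and $s=1$.

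\begin{corollary}
Let $G=\sum_{i=0}^p\theta_i\log\theta_i$ on the open probability simplex, with $p\ge2$. Then $G$ is $s$-admissible everywhere if and only if $s\in\{0,1,\frac32\}$. For $s=\frac32$ one may take
\[
\Psi(x,\theta)=2-2\Bigl(\sum_{i=0}^p\sqrt{x_i\theta_i}\Bigr)^2 .
\]
\end{corollary}

\begin{proof}
Identify a tangent vector $v$ with the centered random variable $y_i=v_i/\theta_i$. The algebra product is minus the centered pointwise product, and $W=2S+2|v|^2I$. So (A) requires $(2-c)[L,S]=0$. The vector $[S,L]v$ corresponds to $\mathbb E[y^2](y^2-\mathbb E[y^2])-\mathbb E[y^3]y$, which is nonzero if $y$ takes three distinct values. Hence $s\notin\{0,1\}$ forces $s=\frac32$.

Conversely, $g^{-1}=\mathrm{diag}(\theta)-\theta\theta^T$ in the co-ordinates $\theta_1,\dots,\theta_p$, so $G$ is of type (e) with $b=1$. In the proof for that type, $\bullet$ is the pointwise product of random variables and $\tau$ is the expectation at the base point. The step is therefore
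\[
x_i\propto\frac{\theta_i}{(z-\xi_i)^2},\qquad\text{where}\quad\sum_i\frac{\theta_i}{z-\xi_i}=\frac12 .
\]
At this point $\partial\Psi/\partial x_i=\xi_i-z$, which is the optimality condition on the simplex. The function $\Psi(\cdot,\theta)$ is strictly convex there by the reverse Minkowski inequality.
\end{proof}

\subsection{Connection to Riemannian gradient descent}

For the Levi-Civita connection, we need not assume that the metric is a Hessian.

\begin{corollary}
Let $g$ be any real analytic Riemannian metric on $\Theta$. The step $\theta_{t+1}=\exp_{\theta_t}(-\alpha_tg(\theta_t)^{-1}\nabla f_t(\theta_t))$ agrees with \eqref{MD} for some $\Psi$, at every point and for all sufficiently small steps, if and only if $g=\nabla^2G$ for a $\frac12$-standard potential $G$, that is, one built from types (a), (b) and (c).
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{dual} applies to any metric. We have $\exp_\theta(v)=\theta+v-\frac12\Gamma(v,v)+O(|v|^3)$. So symmetry of the Jacobian forces the lowered Christoffel symbols $\Gamma_{ij,k}$ to be totally symmetric. Then $\partial_kg_{ij}=2\Gamma_{ij,k}$ is totally symmetric, and $g$ is a Hessian on the convex set $\Theta$. Now apply Theorem~\ref{main} with $s=\frac12$.
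\end{proof}

For type (b) with $s=\frac12$, the derivative $\varphi'=\log$ maps $(0,\infty)$ onto $\R$. The proof of (i) therefore needs no restriction on the step-size. For example, the affine-invariant step on positive definite matrices,
\[
\theta_{t+1}=\theta_t^{1/2}\exp\bigl(-\alpha_t\theta_t^{1/2}\nabla f_t(\theta_t)\theta_t^{1/2}\bigr)\theta_t^{1/2},
\]
is, for every $\alpha_t>0$, exactly the mirror descent step with
\[
\Psi(x,\theta)=\tr(A\log A-A+I),\qquad A=\theta^{-1/2}x\,\theta^{-1/2}.
\]

\section{Discussion}

The equivalence of mirror descent and natural gradient descent extends to curved connections once the proximity function is free, and Theorem~\ref{main} shows exactly how far. Apart from the flat cases, the only exceptional values of Amari's parameter $1-2s$ are $0$ and $\pm2$. For Riemannian gradient descent, mirror descent can be made exact for the metrics of Corollary 2 and for no other analytic metric.

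Some questions remain. The step \eqref{MD} depends on the affine structure of $\Theta$, which we have held fixed; an intrinsic test for the existence of suitable co-ordinates on a Riemannian manifold would be useful. For smooth potentials that are not analytic, we have described $G$ only on a dense open set. Finally, Lemma~\ref{dual} applies to an arbitrary metric paired with an arbitrary connection, and the classification in that generality is open.

\begin{thebibliography}{99}
\bibitem{Amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10, 1998.
\bibitem{AN} S. Amari and H. Nagaoka. \emph{Methods of Information Geometry}. AMS and Oxford University Press, 2000.
\bibitem{Baes} M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. \emph{Linear Algebra Appl.}, 422, 2007.
\bibitem{BMV} A. Bhaya, H. Mirandola and C. M. Verdun. Geodesic methods for constraint-preserving optimization via parametrization-induced geometry. arXiv:2612.13456, 2026.
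\bibitem{Bonnabel} S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{Casalis} M. Casalis. The $2d+4$ simple quadratic natural exponential families on $\R^d$. \emph{Ann. Statist.}, 24, 1996.
\bibitem{Ejiri} N. Ejiri. Totally real submanifolds in a 6-sphere. \emph{Proc. Amer. Math. Soc.}, 83, 1981.
\bibitem{EP} Y. Elshiaty and S. Petra. On relative smoothness in dually flat geometry. arXiv:2611.12182, 2026.
\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{GWS} S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. \emph{AISTATS}, 2021. arXiv:2004.01025.
\bibitem{Hil} R. Hildebrand. Hessian potentials with parallel derivatives. \emph{Results Math.}, 65, 2014. Numbering as in arXiv:1303.7366.
\bibitem{HLV} Z. Hu, H. Li and L. Vrancken. Locally strongly convex affine hypersurfaces with parallel cubic form. \emph{J. Differential Geom.}, 87, 2011.
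\bibitem{KWR} A. S. Kainth, T.-K. L. Wong and F. Rudzicz. Conformal mirror descent with logarithmic divergences. arXiv:2209.02938, 2022.
\bibitem{LA} F. L\'eger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917, 2023.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ohara} A. Ohara. Geodesics for dual connections and means on symmetric cones. \emph{Integral Equations Operator Theory}, 50, 2004.
\bibitem{OK} G. Omiya and F. Komaki. Minimization of functions on dually flat spaces using geodesic descent based on dual connections. arXiv:2512.09358, 2025.
\bibitem{RM} G. Raskutti and S. Mukherjee. The information geometry of mirror descent. \emph{IEEE Trans. Inform. Theory}, 61, 2015. arXiv:1310.7780.
\end{thebibliography}

\end{document}
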